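\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathbb E}
\def\prob{\mathbb P}
\def\reals{\mathbb R}
\def\sT{{\sf T}}
\def\Reg{{\sf Regret}}
\def\Rate{{\sf Rate}}
\def\tX{\widetilde X}
\def\eps{\varepsilon}

\title{Dynamic Pricing in High-dimensions:\\ Logarithmic Regret Fails for Consideration Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Javanmard and Nazerzadeh showed that a seller who prices one product per period, and knows the log-concave law of the valuation noise, can learn an $s_0$-sparse model in $d$ features with regret $O(s_0\log d\cdot\log T)$. They proposed extending the model to customers who choose among several products. We show that their guarantee does not survive this extension. With i.i.d.\ Gaussian noise and any sufficiently large fixed number of products, the minimax regret is of order
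\[
\min\big\{\sqrt{s_0T\log d},\ T^{3/4}(\log d)^{1/4}\big\}.
\]
Under mild regularity conditions, the same holds for every log-concave noise whose right tail is lighter than exponential. Three products suffice for Laplace noise, and two for a smoothed uniform noise. The lower bound applies even to a seller who knows the price sensitivity and observes every valuation. It rests on a result about static pricing: in the multinomial probit model, unlike the logit model, revenue need not be concave in the market shares and the optimal prices need not be unique.
\end{abstract}

\section{Introduction}

A seller who does not know how customers value the features of her products must learn this from sales. In the model of Javanmard and Nazerzadeh~\cite{JN}, one product arrives in each period. Its value to the customer is $\theta_0\cdot x+\alpha_0+z$, where $x\in\reals^d$ is observed, $(\theta_0,\alpha_0)$ has $s_0$ nonzero entries, and $z$ has a known log-concave law. Their RMLP policy has regret $O(s_0\log d\cdot\log T)$ over $T$ periods. They attribute the logarithmic rate to the absence of uninformative prices. In their conclusion they propose a more general model, in which the customer picks the best of several products in a \emph{consideration set}.

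This extension has since been studied mainly under the logit model, that is, with Gumbel noise. One might expect Gumbel noise to be only a convenience. With any positive log-concave density every price vector remains informative, and the parameters can be estimated at the same rate as before.

We show that this expectation is wrong. Let
\[
\Rate(T)\equiv\min\big\{\sqrt{s_0T\log d},\ T^{3/4}(\log d)^{1/4}\big\},
\]
and let $n$ be the size of the consideration set. The table summarizes our results, and Corollary~\ref{cor:main} gives the parameter ranges. The first two rows are included for contrast.
\begin{center}
\begin{tabular}{lll}
\hline
Noise (i.i.d.\ across products) & Products & Minimax regret\\
\hline
log-concave \cite{JN} & $n=1$ & $O(s_0\log d\cdot\log T)$\\
Gumbel & every $n$ & $O(s_0\log d\cdot\log T)$\\
Gaussian, or any light tail (Definition~\ref{def:light}) & every large $n$ & $\Theta(\Rate(T))$\\
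Laplace & every $n\ge3$ & $\Theta(\Rate(T))$\\
smoothed uniform & $n=2$ & $\Theta(\Rate(T))$\\
\hline
\end{tabular}
\end{center}

The obstruction is a \emph{tie}: a vector of mean valuations at which two different price vectors are optimal. Near a tie, an estimation error $\eps$ costs revenue of order $\eps$ instead of $\eps^2$. For one product, log-concavity rules ties out. Our main task is to produce them when every product carries the same prescribed noise law and only the means can be chosen.

\subsection{Organization}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:ties} states our main result, the existence of ties. Section~\ref{sec:lower} turns a tie into a regret lower bound, and Section~\ref{sec:upper} gives a policy that matches it. The theorems are proved in Section~\ref{sec:proofs}, and three technical lemmas in the appendix.

\subsection{Related Work}
\begin{description}
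\item[Dynamic Pricing and Learning.]
For one product and known noise, Xu and Wang~\cite{XW} obtain regret $O(d\log T)$ without the eigenvalue condition of~\cite{JN}. Contextual pricing of several products is studied under logit demand in~\cite{JNS,PG,ZHS}. The closest lower bound is the $\Omega(\sqrt T)$ bound of Javanmard, Nazerzadeh and Shao~\cite{JNS}. Like those of~\cite{BR,XW}, it is proved with a single product and needs an unknown price sensitivity or noise scale. Gong et al.~\cite{GZMZ} allow multimodal revenue, for one product and an unknown noise law. To our knowledge, no polynomial lower bound was known for consideration sets with a known price sensitivity and a fixed, known, i.i.d.\ log-concave noise. The principle that nearly tied actions cost $\sqrt T$ is standard for bandits~\cite{ACFS}.

\item[Static Multi-product Pricing.]
Logit revenue is not concave in the prices~\cite{HM}, but it is concave in the market shares~\cite{DKT}. This extends to nested logit and generalized extreme value models with a common price sensitivity~\cite{LH,ZRT}. We show that it does not extend to i.i.d.\ Gaussian noise, and we know of no earlier counterexample for that model. We use the convex duality of Hofbauer and Sandholm~\cite{HS}, and we follow Armstrong and Vickers~\cite{AV} in viewing consumer surplus as a function of quantities.

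Pricing for a unit-demand buyer with independent values is studied in~\cite{CHK,CD}, and is NP-hard for discrete values~\cite{CDP}. It is familiar in that literature that identical goods can deserve unequal prices. Our two-product example is a smooth instance of this effect. The Gaussian construction uses a different mechanism.
\end{description}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix. Further, $a_+=\max(a,0)$, $\bar F=1-F$, and $e_i$ is the $i$-th basis vector. Constants $c,C$ may change from line to line. They never depend on $s_0$, $d$ or $T$, and we assume $d,T\ge2$.

\section{Choice model}\label{sec:model}

In period $t$ the seller observes the features $x_{t,1},\dots,x_{t,n}\in[-1,1]^d$ of $n$ products and posts prices $p_t\in[0,\infty)^n$. Let $\tX_t$ be the matrix with rows $\widetilde x_{t,i}=(x_{t,i},1)$. The customer's valuations are
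\[
v_{t,i}=u_{t,i}+z_{t,i},\qquad u_t=\tX_t\mu_0,\qquad
\mu_0\in\Omega\equiv\{\mu\in\reals^{d+1}:\|\mu\|_0\le s_0,\ \|\mu\|_1\le W\}.
\]
Buying product $i$ gives utility $v_{t,i}-p_{t,i}$, and buying nothing gives utility $\iota z_{t,0}$, where $\iota\in\{0,1\}$ is known. The customer takes the best option. The seller records the choice as $y_t\in\{0,e_1,\dots,e_n\}$. The noises $z_{t,0},\dots,z_{t,n}$ are i.i.d.\ across options and periods, independent of the features, with known distribution function $F$ and density $f$.

All our results hold for both values of $\iota$. For $\iota=0$ the customer is the unit-demand buyer of~\cite{CHK}. For $\iota=1$, Gumbel noise gives the multinomial logit model and Gaussian noise gives the multinomial probit model. When $n=1$ we recover the model of~\cite{JN}, with noise $z_{t,1}-\iota z_{t,0}$.

\subsection{Technical assumptions}

\begin{assumption}\label{ass1}
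The density $f$ is positive and log-concave on $\reals$. There is a constant $I$ such that ${\rm KL}(f(\cdot-h)\,\|\,f)\le Ih^2$ for $|h|\le1$.
\end{assumption}

This holds for the Gaussian, Laplace and Gumbel laws, and for any log-concave law convolved with a Gaussian.

\begin{assumption}\label{ass2}
The vectors $x_{t,i}$ are i.i.d., and all eigenvalues of $\E(\widetilde x_{t,i}\widetilde x_{t,i}^\sT)$ are at least a constant $C_{\min}\in(0,1]$.
\end{assumption}

Both assumptions are in force throughout. By log-concavity, the hazard rate $\lambda=f/\bar F$ is nondecreasing.

\begin{definition}\label{def:light}
The noise has a \emph{light tail} if $\lambda$ is continuously differentiable for large arguments, and $\lambda(s)\to\infty$ and $(1/\lambda)'(s)\to0$ as $s\to\infty$.
\end{definition}

The first limit says that the right tail is lighter than every exponential. The second is the von Mises condition of extreme value theory. Given the first, it holds whenever $(1/\lambda)'$ has a limit at all. Every density proportional to $e^{-|s|^a}$ with $a>1$ has a light tail.

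\subsection{Clairvoyant policy and performance metric}

It is convenient to describe the static problem for non-identical noises. A \emph{market} is a family of independent integrable variables $(Z_0,Z_1,\dots,Z_m)$ in which $Z_1,\dots,Z_m$ have positive, bounded, continuous densities $f_i$ and distribution functions $F_i$. Our model corresponds to the market $(\iota z_0,z_1,\dots,z_n)$. For $w\in\reals^m$ put
\[
G(w)=\E\max\{Z_0,\,w_1+Z_1,\dots,w_m+Z_m\},
\]
and let $q_i(w)$ be the probability that $w_i+Z_i$ attains the maximum. At mean valuations $u$, the revenue from prices $p$ and the optimal revenue are
\[
R(p,u)=p\cdot q(u-p),\qquad V(u)=\sup_{p\in\reals^m}R(p,u).
\]
With $H(s)=\prod_{i=1}^mF_i(s-w_i)$ and $r_i(s)=(f_i/F_i)(s-w_i)$, define the positive weights
\[
a_{0i}=\E\big[r_i(Z_0)H(Z_0)\big],\qquad a_{ij}=\E\int_{Z_0}^\infty r_ir_jH\,{\rm d}s\qquad(1\le i\ne j\le m).
\]

\begin{lemma}\label{lem:market}
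In every market the following hold.
\begin{enumerate}
\item[(i)] $G$ is twice continuously differentiable, $\nabla G=q$, and
\[
h^\sT\nabla^2G\,h=\sum_ia_{0i}h_i^2+\sum_{i<j}a_{ij}(h_i-h_j)^2 .
\]
The map $q(\cdot)$ is a bijection onto $\mathcal Q=\{q:q_i>0,\ \sum_iq_i<1\}$. Its inverse $w(q)$ is the unique minimizer of $G(w)-q\cdot w$.
\item[(ii)] Optimal prices exist and are nonnegative. For compact $U$, the pairs $(p,u)$ with $u\in U$ and $p$ optimal at $u$ form a compact set. Each such pair satisfies, at $w=u-p$,
\begin{equation}\label{eq:foc}
q_i=a_{0i}p_i+\sum_{j\ne i}a_{ij}(p_i-p_j),\qquad 1\le i\le m.
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:market}. We define the \emph{average discount} $\Gamma$ and the \emph{surplus} $S$ as functions of the shares:
\[
\Gamma(q)=q\cdot w(q),\qquad S(q)=G(w(q)).
\]
The revenue from shares $q$ is $u\cdot q-\Gamma(q)$, so that
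\begin{equation}\label{eq:dual}
V(u)=\max_{q\in\mathcal Q}\{u\cdot q-\Gamma(q)\}.
\end{equation}
Adding constants to the $Z_j$ changes $\Gamma$ by a linear function, and so does not affect its convexity.

The clairvoyant knows $\mu_0$ and earns $V(u_t)$ in expectation. The worst-case regret of a possibly randomized policy $\pi$ is
\[
\Reg_\pi(T)=\sup\ \sum_{t=1}^T\E\big[V(u_t)-R(p_t,u_t)\big],
\]
where the supremum is over $\mu_0\in\Omega$ and the feature laws allowed by Assumption~\ref{ass2}.

\section{Ties between optimal prices}\label{sec:ties}

We call $u\in\reals^n$ a \emph{tie} if $R(\cdot,u)$ has more than one maximizer.

\begin{theorem}[Existence of Ties]\label{thm:ties}
Let $\iota\in\{0,1\}$. In each of the following cases there is a tie whose coordinates take at most five distinct values.
\begin{enumerate}
\item[(a)] The noise has a light tail and $n\ge n_0$, where $n_0$ depends only on $f$. In this case, moreover, revenue is not concave in the market shares.
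\item[(b)] The noise is Laplace, $f(s)=e^{-|s|}/2$, and $n\ge3$.
\item[(c)] The noise is the sum of independent ${\rm Unif}[0,1]$ and ${\sf N}(0,\sigma^2)$ variables, $\sigma>0$ is small enough, and $n=2$.
\end{enumerate}
\end{theorem}

The proof is in Sections~\ref{proof:a} and~\ref{proof:bc}. Part (a) has four ingredients.
\begin{enumerate}
\item If there are no ties, then $\Gamma$ is convex. It therefore suffices to violate one convexity inequality, and a strict violation is stable under approximation.
\item A large group of identical products acts as one product with nearly Gumbel noise. When the tail is light, the scale of this noise shrinks as the group grows. Three groups of suitable sizes thus simulate Gumbel noises of scales $\eps,\eps/2,\eps/3$.
\item In the market formed by these three Gumbel noises, the surplus $S$ is not convex.
\item We add one premium product, which most customers buy. Any surplus offered through the three groups must also be conceded to these customers. As a result, $\Gamma$ inherits the non-convexity of $S$.
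\end{enumerate}
The argument gives no useful numerical bound on $n_0$. Parts (b) and (c) show that ties also occur in small consideration sets.

\section{Lower bound on regret}\label{sec:lower}

As in the logarithmic lower bound of~\cite{JN}, we draw features uniformly from the hypercube and reveal the valuations to the seller. We place no restriction on the form of the policy.

\begin{theorem}[Regret Lower Bound]\label{thm:lower}
Suppose there is a tie whose coordinates take $\nu$ distinct values. Then there are $W_0,c>0$, depending only on $f$, $n$, $\iota$ and the tie, with the following property. If $W\ge W_0$, $\nu<s_0\le\sqrt d$ and $T\ge\log d$, then every policy $\pi$ satisfies
\[
\Reg_\pi(T)\ge c\,\Rate(T).
\]
This holds even if the features are known to be uniform on $\{-1,1\}^d$ and all valuations are revealed at the end of each period.
\end{theorem}

The proof, in Section~\ref{proof:lower}, uses $\nu$ coefficients to place a constant fraction of the consideration sets at the tie. The other coefficients form a random sparse perturbation that is slightly too small to learn. The clairvoyant gains from this perturbation to first order, and the seller does not.

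\subsection{Comparison with uninformative prices}
The $\Omega(\sqrt T)$ bounds of~\cite{BR,JN,JNS} come from an optimal price at which sales reveal nothing about some parameter. The seller must then pay to explore. Here $u\mapsto q(u-p)$ has a nonsingular Jacobian at every $p$, so no price vector is uninformative. Indeed, the seller of Theorem~\ref{thm:lower} receives the same data whatever she charges. Her loss comes entirely from having to choose between two separated price vectors that earn almost the same revenue.

\section{A matching policy and its regret}\label{sec:upper}

We use the episodes of RMLP~\cite{JN}, with the likelihood replaced by the convex loss associated with $G$ (the Fenchel--Young loss of~\cite{BBT}). Let $p^*(u)$ be the lexicographically smallest optimal price vector. We treat $p^*$ as available and make no claim about the cost of computing it.

Episode $k$ has length $\tau_k=2^{k-1}$, and in it the seller posts $p_t=p^*(\tX_t\widehat\mu^k)$. Here $\widehat\mu^1=0$, and for $k\ge2$,
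\[
\widehat\mu^k\in\arg\min_{\|\mu\|_1\le W}\Big\{\frac1{\tau_{k-1}}\sum_{t\in\text{episode }k-1}\big[G(\tX_t\mu-p_t)-y_t\cdot\tX_t\mu\big]+A\sqrt{\frac{\log d}{\tau_{k-1}}}\,\|\mu\|_1\Big\}.
\]

\begin{theorem}[Regret Upper Bound]\label{thm:upper}
For a sufficiently large constant $A=A(f,n,\iota,W)$, the regret of this policy is
\begin{enumerate}
\item[(i)] $O(\Rate(T))$ in all cases;
\item[(ii)] $o(\sqrt T)$ for fixed $s_0$ and $d$, if $[-W,W]^n$ contains no tie;
\item[(iii)] $O(s_0\log d\cdot\log T)$, if $n=1$ or the noise is Gumbel.
\end{enumerate}
The constants depend only on $f$, $n$, $\iota$, $W$ and $C_{\min}$.
\end{theorem}

The proof is in Section~\ref{proof:upper}. Part (ii) shows that ties are the only possible cause of $\sqrt T$ regret in this model. Part (iii) shows that the condition $\lambda\to\infty$ cannot be dropped from Theorem~\ref{thm:ties}(a). Together, the three theorems determine the minimax rate.

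\begin{coro}\label{cor:main}
In each case of Theorem~\ref{thm:ties}, fix $W\ge W_0$. Then, uniformly over $6\le s_0\le\sqrt d$ and $T\ge\log d$,
\[
\inf_\pi\Reg_\pi(T)=\Theta\Big(\min\big\{\sqrt{s_0T\log d},\ T^{3/4}(\log d)^{1/4}\big\}\Big).
\]
\end{coro}

\section{Proof of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:ties}(a)}\label{proof:a}

Partition the $n$ products into groups, and let $E\subseteq\reals^n$ be the subspace of vectors that are constant on each group.

\begin{lemma}\label{lem:convex}
Suppose that $E$ contains no tie. Then every $w\in E$ equals $u-p^*(u)$ for some $u\in E$, and $\Gamma$ is convex on $\mathcal Q\cap E$.
\end{lemma}

\begin{proof}
For $u\in E$, uniqueness and symmetry give $p^*(u)\in E$, and hence $q^*(u)\equiv q(u-p^*(u))\in E$. By Lemma~\ref{lem:market}(ii), $q^*$ is continuous on $E$. By~\eqref{eq:dual}, for $u,u'\in E$,
\[
0\le V(u')-V(u)-q^*(u)\cdot(u'-u)\le(q^*(u')-q^*(u))\cdot(u'-u).
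\]
Thus the restriction of $V$ to $E$ is differentiable, with gradient $q^*$.

Fix $q\in\mathcal Q\cap E$. Using the points $q\pm\eta e_i$ in~\eqref{eq:dual}, for a small $\eta>0$, gives $V(u)-q\cdot u\ge\eta\|u\|_\infty-C$. This function therefore has a minimizer $u$ on $E$, and there $q^*(u)=q$. Taking $q=q(w)$ proves the first claim. Moreover, for every $q'\in\mathcal Q$,
\[
\Gamma(q')\ge u\cdot q'-V(u)=\Gamma(q)+u\cdot(q'-q).
\]
So $\Gamma$ has a supporting hyperplane at every point of $\mathcal Q\cap E$, and is convex there.
\end{proof}

We will use the following standard fact twice.
\begin{itemize}
\item[$(*)$] If finite convex functions on $\reals^m$ converge pointwise to a finite function with a unique minimizer, then their minimizers converge to that point.
\end{itemize}
Indeed, the convergence is uniform on balls~\cite[Theorem 10.8]{Roc}. On any small sphere around that point the functions eventually exceed their value at the center, so by convexity their minimizers lie inside.

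Let $Y_1,Y_2,Y_3$ be independent with $\prob(Y_j\le s)=\exp(-e^{-js})$. We mark the objects of the market $(0,Y_1,Y_2,Y_3)$ with a subscript $Y$.

\begin{proposition}\label{pro:gumbel}
The surplus $S_Y$ is not convex.
\end{proposition}

\begin{proof}
Fix $\xi=(\xi_2,\xi_3)\in(0,\infty)^2$. For large $K$, define $q^K(\xi)\in\mathcal Q$ by
\[
q_2=2\xi_2/K,\qquad q_3=6\xi_3/K^2,\qquad q_1=1-e^{-K}-q_2-q_3 .
\]
This is an affine function of $\xi$. Let $w=w_Y(q^K(\xi))$ and $b_j=e^{jw_j}/K$. The no-purchase probability is $H(0)=\exp(-\sum_je^{jw_j})=e^{-K}$, so $b_1+b_2+b_3=1$.

We have $q_j=\int_0^\infty r_jH\,{\rm d}s$ with $r_j(s)=je^{j(w_j-s)}$, and $S_Y=\int_0^\infty(1-H)\,{\rm d}s$. Substitute $\zeta=Ke^{-s}$, so that $H=\exp(-b_1\zeta-b_2\zeta^2/K-b_3\zeta^3/K^2)$. We obtain
\begin{gather}
\xi_2=b_2\int_0^K\zeta H\,{\rm d}\zeta,\qquad \xi_3=\frac{b_3}2\int_0^K\zeta^2H\,{\rm d}\zeta,\label{eq:xi}\\
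S_Y(q^K(\xi))-\log K=\int_0^1\frac{1-H}\zeta\,{\rm d}\zeta-\int_1^K\frac H\zeta\,{\rm d}\zeta.\label{eq:S}
\end{gather}

Let $K\to\infty$ along a sequence on which $(b_1,b_2,b_3)$ converges, and let $b$ be the limit of $b_1$. If $b=0$, then $H\to1$ pointwise and $b_2+b_3\to1$, which contradicts~\eqref{eq:xi} by Fatou's lemma. Hence $b>0$. Dominated convergence in~\eqref{eq:xi} now gives $b_2\to\xi_2b^2$ and $b_3\to\xi_3b^3$. So $b=b(\xi)$ is the unique positive root of
\begin{equation}\label{eq:cubic}
b+\xi_2b^2+\xi_3b^3=1,
\end{equation}
whichever sequence was chosen. Since $1-H\le\zeta$ on $[0,1]$ and $H\le e^{-b_1\zeta}$, dominated convergence also applies to~\eqref{eq:S}. Its limit is $\log b(\xi)$ plus Euler's constant.

If $S_Y$ were convex, the smooth function $\log b(\xi)$ would therefore be convex on $(0,\infty)^2$. It equals $\log(1/2)$ on the open segment $2\xi_2+\xi_3=4$. A differentiable convex function that is constant on an open segment has a constant gradient there, because the tangent plane at one point of the segment supports the graph at all the others. But differentiating~\eqref{eq:cubic} gives, on this segment,
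\[
\frac{\partial\log b}{\partial\xi_2}=-\frac{b^2}{b+2\xi_2b^2+3\xi_3b^3}=-\frac2{12+\xi_3},
\]
which is not constant.
\end{proof}

\paragraph{Simulating the three Gumbel noises.}
For large $n$, define $\ell_3$ by $\bar F(\ell_3)=1/n$, and put $\eps=3/\lambda(\ell_3)$. Choose $\ell_1<\ell_2<\ell_3$ with $\lambda(\ell_j)=j/\eps$. As $n\to\infty$, we have $\eps\to0$ and $\ell_j\to\infty$. Split the products into one premium product and three groups of sizes
\[
N_1=\lceil1/\bar F(\ell_1)\rceil,\qquad N_2=\lceil1/\bar F(\ell_2)\rceil,\qquad N_3=n-1-N_1-N_2 .
\]
Since $\lambda'/\lambda^2=-(1/\lambda)'\to0$,
\[
\log\frac32=\int_{\ell_2}^{\ell_3}\frac{\lambda'}\lambda=o(1)\int_{\ell_2}^{\ell_3}\lambda=o(1)\log\frac{\bar F(\ell_2)}{\bar F(\ell_3)}.
\]
Hence $N_1\le N_2=o(n)$, and $N_j\bar F(\ell_j)\to1$ for $j=1,2,3$.

Write the largest noise in group $j$ as $\ell_j+\eps Y_j^n$. The condition $(1/\lambda)'\to0$ gives $\eps\lambda(\ell_j+\eps s)\to j$, locally uniformly in $s$. Therefore $N_j\bar F(\ell_j+\eps s)\to e^{-js}$, and $Y_j^n\to Y_j$ in distribution. Since $\lambda$ is nondecreasing, we also have $\prob(Y_j^n>s)\le2e^{-s}$ for $s\ge0$ and large $n$. Put
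\[
M_n(\omega)=\max\{0,\ \omega_1+Y_1^n,\ \omega_2+Y_2^n,\ \omega_3+Y_3^n\}.
\]
It follows that, whenever $\omega^n\to\omega$,
\begin{equation}\label{eq:moments}
\E M_n(\omega^n)\to G_Y(\omega)\qquad\text{and}\qquad \E M_n(\omega^n)^2=O(1).
\end{equation}

\paragraph{The premium product.}
Fix $\rho\in(0,1)$ and let $F(a)=\rho$. Let $\Gamma_n$ be the average discount of the market
\[
\mathcal M_n=(0,\ \eps Y_1^n,\ \eps Y_2^n,\ \eps Y_3^n,\ z-a),
\]
where $z$ is the noise of the premium product.

\begin{proposition}\label{pro:premium}
For every $q\in\mathcal Q\subset\reals^3$,
\[
\lim_{n\to\infty}\eps^{-1}\Gamma_n(\rho q,1-\rho)=\rho\,\Gamma_Y(q)+(1-\rho)S_Y(q).
\]
\end{proposition}

\begin{proof}
Let $B(s)=\int_0^s(F(a+s')-\rho)\,{\rm d}s'$. Then $0\le B(s)\le\|f\|_\infty s^2/2$, and $\E\max\{s,z-a\}=\E(z-a)_++\rho s+B(s)$. Write $w=\eps(\omega,y)\in\reals^3\times\reals$. Conditioning on $M_n$, we find that in the market $\mathcal M_n$,
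\[
G(w)-(\rho q,1-\rho)\cdot w=\E(z-a)_++\eps\rho\Big[\E M_n(\omega)-q\cdot\omega+\frac{\E B\big(\eps(M_n(\omega)-y)\big)}{\eps\rho}\Big].
\]
Let $(\omega^n,y^n)$ be the minimizer of this function. By Lemma~\ref{lem:market}(i),
\begin{equation}\label{eq:Gamman}
\eps^{-1}\Gamma_n(\rho q,1-\rho)=\rho\,q\cdot\omega^n+(1-\rho)y^n .
\end{equation}

The bracket is jointly convex, so its minimum over $y$ is convex in $\omega$. The last term of the bracket is nonnegative, and it is $O(\eps)$ at $y=0$ by~\eqref{eq:moments}. The minimum over $y$ thus converges pointwise to $G_Y(\omega)-q\cdot\omega$. By $(*)$, $\omega^n\to w_Y(q)$.

Next, $y^n$ is the zero of the decreasing function
\[
y\mapsto\eps^{-1}\E\big[F\big(a+\eps(M_n(\omega^n)-y)\big)-\rho\big].
\]
Since $f$ is bounded and continuous, \eqref{eq:moments} shows that this function converges pointwise to $f(a)(S_Y(q)-y)$. Hence $y^n\to S_Y(q)$. Substituting both limits in~\eqref{eq:Gamman} proves the claim.
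\end{proof}

\paragraph{The case $\iota=0$.}
By Proposition~\ref{pro:gumbel}, $S_Y$ strictly violates convexity at three collinear points. Fix $\rho$ so small that $\rho\Gamma_Y+(1-\rho)S_Y$ violates it at the same points. By Proposition~\ref{pro:premium}, $\Gamma_n$ is not convex for any sufficiently large $n$.

Let $E$ correspond to our four groups, the premium product being a group of its own. For $w\in E$, only the largest noise in each group matters, and a group's share is divided equally among its members. Thus $\Gamma$ on $\mathcal Q\cap E$, as a function of the four group shares, differs from $\Gamma_n$ by a linear function. It is not convex, and Lemma~\ref{lem:convex} gives a tie in $E$.

\paragraph{The case $\iota=1$.}
Fix $n_1$ such that $\Gamma_{n_1}$ is not convex, and keep these $n_1$ products and their groups. For $n>n_1$, put the remaining products in a fifth group, and let $N=n-n_1+1$. Let $Z^N$ be the maximum of $z_0$ and the $N-1$ noises in the fifth group. Define $\ell$ by $\bar F(\ell)=1/N$. For $s>0$,
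\[
\prob(Z^N-\ell>s)\le e^{-\lambda(\ell)s},\qquad
\prob(Z^N-\ell\le-s)\le\exp\big(-e^{s\lambda(\ell-s)}\big).
\]
So $Z^N-\ell\to0$ in probability and $\E(Z^N-\ell)_+\to0$ as $N\to\infty$.

Let $\mathcal M^N$ be the market $\mathcal M_{n_1}$ with its no-purchase utility $0$ replaced by $Z^N-\ell$. The maximum that defines its function $G$ is bounded below by a fixed integrable variable, namely the utility of the premium product. Hence this function converges pointwise to that of $\mathcal M_{n_1}$. By $(*)$, the average discount $\Gamma^N$ of $\mathcal M^N$ converges pointwise to $\Gamma_{n_1}$. So $\Gamma^N$ is not convex for large $N$.

Finally, in the $n$-product model, consider the vectors $w\in E$ that vanish on the fifth group. If the first four groups have shares $\bar q_1,\dots,\bar q_4$, then by symmetry each product of the fifth group has share $(1-\sum_j\bar q_j)/N$. The full share vector is thus an affine function of $\bar q$. The fifth group contributes nothing to $q\cdot w$, so the value of $\Gamma$ at this share vector is $\Gamma^N(\bar q)$ plus a linear function of $\bar q$. Again $\Gamma$ is not convex on $\mathcal Q\cap E$, and $E$ contains a tie. \qed

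\subsection{Proof of Theorem~\ref{thm:ties}(b) and (c)}\label{proof:bc}

In (b) we take a group of $m=n-1\ge2$ products with $w_i=-a$, and a premium product with $w_n=b-a$. In (c) we take a single group of $m=2$ products with $w_i=-a$. Suppose that the corresponding subspace $E$ contains no tie. By Lemma~\ref{lem:convex}, for all $a$ and $b$ this $w$ arises from an optimal price vector in $E$. Let $p$ be the group's price and $p+\gamma$ the premium price. We show that separating the prices of products 1 and 2 would increase revenue.

Put $r=f/F$, $\kappa=f/F-f'/f$ and $\Theta=\iota z_0+a$. In (b), let $H(s)=F(s)^mF(s-b)$ and $\tilde r(s)=r(s-b)$. In (c), let $H=F^2$, $\tilde r=0$ and $\gamma=0$. For a function $\phi$, write
\[
\langle\phi\rangle_0=\E[\phi(\Theta)H(\Theta)],\qquad\langle\phi\rangle=\E\int_\Theta^\infty\phi H\,{\rm d}s .
\]
Condition~\eqref{eq:foc} for product 1 reads
\begin{equation}\label{eq:foc1}
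p\langle r\rangle_0=\langle r\rangle+\gamma\langle r\tilde r\rangle .
\end{equation}

Change the first two prices to $p+\delta$ and $p-\delta$. The revenue becomes $p(1-q_0)+\gamma q_n+\delta(q_1-q_2)$, where $q_0$ is the no-purchase probability. Since $\kappa rF^2=f^2-f'F$, for $s\ne0$ we have
\begin{align*}
F(s+\delta)F(s-\delta)-F(s)^2&=-\delta^2(\kappa rF^2)(s)+o(\delta^2),\\
f(s+\delta)F(s-\delta)-f(s-\delta)F(s+\delta)&=-2\delta(\kappa rF^2)(s)+o(\delta).
\end{align*}
In both examples $f$ is Lipschitz and $f+|f'|\le Ce^{-|s|}$. For $|\delta|\le1$ the left-hand sides are therefore bounded by $C\delta^2e^{-|s|}$ and $C|\delta|e^{-|s|}$. We will have $\prob(\Theta=0)=0$. By dominated convergence, $q_0$, $q_n$ and $q_1-q_2$ contribute to the revenue change, to leading order, $p\delta^2\langle\kappa r\rangle_0$, $-\gamma\delta^2\langle\kappa r\tilde r\rangle$ and $-2\delta^2\langle\kappa r\rangle$. Optimality thus requires
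\begin{equation}\label{eq:soc}
p\langle\kappa r\rangle_0\le\gamma\langle\kappa r\tilde r\rangle+2\langle\kappa r\rangle .
\end{equation}

\paragraph{Laplace noise.}
Here $r=1$ and $\kappa=0$ on $(-\infty,0)$, while $r<1$ and $\kappa=1+r$ on $(0,\infty)$. Take $a=1$ and let $b\to\infty$. We have $F(s-b)\le e^{s-b}/2$, with equality and $\tilde r(s)=1$ for $s\le b$. The function $\chi(s)=r(s)F(s)^me^s$ is at most $f(s)e^s\le1/2$, and tends to $1/2$ as $s\to\infty$. Consequently
\begin{equation}\label{eq:four}
\langle r\rangle,\ \langle r\tilde r\rangle,\ \langle\kappa r\rangle,\ \langle\kappa r\tilde r\rangle\ =\ (1+o(1))\,be^{-b}/4 .
\end{equation}
Indeed, the interval $[0,b]$ gives the main term, because $\kappa(s)\to1$ and $\prob(\Theta\le s)\to1$. Its complement contributes $O(e^{-b})$.

By dominated convergence, $2e^b\langle r\rangle_0\to\E\chi(\Theta)>0$ and
\[
\frac{\langle\kappa r\rangle_0}{\langle r\rangle_0}\to\bar\kappa\equiv\frac{\E[\kappa(\Theta)\chi(\Theta)]}{\E\chi(\Theta)} .
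\]
We claim that $\bar\kappa>1$. If $\iota=0$, then $\bar\kappa=\kappa(1)>1$. If $\iota=1$, then $\Theta$ has density $e^{s-1}/2$ on $s<1$. Dropping the positive contribution of $s>1$,
\[
2e\,\E[(\kappa(\Theta)-1)\chi(\Theta)]\ge\int_0^1\frac{F^{m-2}}4\,{\rm d}s-\int_{-\infty}^02^{-m}e^{(m+2)s}\,{\rm d}s\ge2^{-m}\Big(1-\frac1{m+2}\Big)>0 .
\]

Condition~\eqref{eq:foc} for the premium product is $q_n=(p+\gamma)\langle\tilde r\rangle_0+m\gamma\langle r\tilde r\rangle$. Eliminating $p$ by~\eqref{eq:foc1}, and writing $J=\langle\tilde r\rangle_0/\langle r\rangle_0$, we get
\[
q_n=J\langle r\rangle+\gamma\big[(J+m)\langle r\tilde r\rangle+\langle\tilde r\rangle_0\big].
\]
Now $\langle\tilde r\rangle_0\le\E f(\Theta-b)=O(be^{-b})$, so $J=O(b)$. The first term and the positive bracket both tend to zero, while $q_n\to1$. Hence $\gamma\to+\infty$. By~\eqref{eq:foc1} and~\eqref{eq:four}, the ratio of the left side of~\eqref{eq:soc} to its right side is $(\bar\kappa+o(1))(\gamma+1)/(\gamma+2)$. This tends to $\bar\kappa>1$, a contradiction.

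\paragraph{Smoothed uniform noise.}
Let $\psi=f^2-f'F$, which is nonnegative because $F$ is log-concave. Since $f\le1$, we have $\int\psi=2\int f^2\le2$. Also $\langle r\rangle=(1-\E F(\Theta)^2)/2$. Thus~\eqref{eq:foc1} and~\eqref{eq:soc} give
\begin{equation}\label{eq:two}
\frac{1-\E F(\Theta)^2}{2\,\E[f(\Theta)F(\Theta)]}\ \E\psi(\Theta)\le4 .
\end{equation}
As $\sigma\to0$, we have $f\to1$, $F(s)\to s$ and $\psi\to1$ on $(0,1)$, while $F\to0$ on $(-\infty,0)$.

If $\iota=0$, take $a=0.1$. The left side of~\eqref{eq:two} tends to $0.99/0.2>4$. (At $\sigma=0.05$ it is already about $4.27$.)

If $\iota=1$, take $a=-0.9$. The density of $\Theta$ tends to the uniform density on $[-0.9,0.1]$. So $\E F(\Theta)^2\to1/3000$ and $\E[f(\Theta)F(\Theta)]\to1/200$, while $\liminf\E\psi(\Theta)\ge1/10$ by Fatou's lemma. The left side of~\eqref{eq:two} eventually exceeds $9$. In both cases we have a contradiction. \qed

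\subsection{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}

Let $u^*$ be the tie. We need two lemmas, proved in Appendices~\ref{app:smooth} and~\ref{app:mgf}.

\begin{lemma}\label{lem:smooth}
Let $D(p)=\nabla_uR(p,u^*)$. There are a constant $B$ and a nondecreasing function $\eta$ with $\eta(0+)=0$ such that, for all $p\in[0,\infty)^n$ and $h\in\reals^n$,
\[
\|D(p)\|\le B,\qquad|R(p,u^*+h)-R(p,u^*)-h\cdot D(p)|\le\|h\|\,\eta(\|h\|).
\]
\end{lemma}

\begin{lemma}\label{lem:mgf}
If $\xi$ is uniform on $\{\pm e_1,\dots,\pm e_b\}$, then $\E e^{a\cdot\xi}\le\exp\big(2\|a\|^2/\log(eb)\big)$ for all $a\in\reals^b$.
\end{lemma}

\paragraph{Loss near the tie.}
By Lemma~\ref{lem:market}(i), two optimal price vectors at $u^*$ give distinct shares $q\ne q'$. By~\eqref{eq:dual}, $V(u^*+h)\ge V(u^*)+\max\{h\cdot q,h\cdot q'\}$. Since $R(p,u^*)\le V(u^*)$, Lemma~\ref{lem:smooth} gives, for all $p\in[0,\infty)^n$,
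\begin{equation}\label{eq:loss}
V(u^*+h)-R(p,u^*+h)\ge\frac{|h\cdot(q-q')|}2+h\cdot\Big(\frac{q+q'}2-D(p)\Big)-\|h\|\,\eta(\|h\|).
\end{equation}

\paragraph{The prior.}
Let the features be uniform on $\{-1,1\}^d$, which satisfies Assumption~\ref{ass2}. Let $\bar u_1,\dots,\bar u_\nu$ be the distinct coordinates of $u^*$. Define $\mu^*$ by
\[
\mu^*\cdot\widetilde x=\bar u_\nu+\sum_{j<\nu}(\bar u_j-\bar u_\nu)\frac{x_j+1}2 ,
\]
and put $W_0=\|\mu^*\|_1+1$. Then $\|\mu^*\|_0\le\nu$. The event $\mathcal E_t=\{\tX_t\mu^*=u^*\}$ depends only on the first $\nu-1$ features of each product, and has probability $P\ge2^{-n(\nu-1)}$.

For a constant $\delta\in(0,1]$ to be chosen, set
\[
k=\min\big\{s_0-\nu,\ \lfloor\sqrt{T/\log d}\rfloor\big\}\ge1,\qquad\eps=\delta\sqrt{k\log d/T}.
\]
Since $(\sqrt d-\nu)(\sqrt d+1)\le d-\nu$, the unused features contain $k$ disjoint blocks of size $b=\lceil\sqrt d\rceil$. Let $\Delta$ have one nonzero entry in each block and none elsewhere. These entries have size $\eps/\sqrt k$, and independent uniform positions and signs. Then $\|\Delta\|=\eps$ and $\|\Delta\|_1\le\delta$, so $\mu_0=\mu^*+\Delta\in\Omega$. We bound the regret averaged over $\Delta$.

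\paragraph{The perturbation cannot be learned.}
Let $\mathcal H_{t-1}$ consist of the features and valuations before period $t$, the past no-purchase utilities, and the seller's random seed. Put $\bar\Delta_t=\E[\Delta\mid\mathcal H_{t-1}]$. Let $K_t$ be the KL divergence of the posterior of $\Delta$ from its prior.

Lemma~\ref{lem:mgf} and $\log(eb)\ge(\log d)/2$ give $\E e^{a\cdot\Delta}\le\exp(4\delta^2\|a\|^2/T)$. As in~\cite{RZ}, the variational formula for KL divergence then yields $a\cdot\bar\Delta_t\le K_t+4\delta^2\|a\|^2/T$ for every $a$. Optimizing over $a$ gives $\|\bar\Delta_t\|^2\le16\delta^2K_t/T$.

Now $\E K_t$ is the mutual information between $\Delta$ and $\mathcal H_{t-1}$. It is at most the average divergence of the law of $\mathcal H_{t-1}$ under $\mu^*+\Delta$ from its law under $\mu^*$. Since $|\widetilde x\cdot\Delta|\le1$ and $\E(\widetilde x\cdot\Delta)^2=\eps^2$, Assumption~\ref{ass1} bounds this by $TnI\eps^2$. Therefore
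\begin{equation}\label{eq:posterior}
\E\|\bar\Delta_t\|^2\le16nI\delta^2\eps^2 .
\end{equation}

\paragraph{Regret in one period.}
The regret is always nonnegative. On $\mathcal E_t$ we apply~\eqref{eq:loss} with $h=\tX_t\Delta$ and $p=p_t$. The event $\mathcal E_t$ is independent of $(h,\tX_t\bar\Delta_t)$. We take the expectation of each term of~\eqref{eq:loss} over $\mathcal E_t$.
\begin{itemize}
\item Given $\Delta$, the variable $h\cdot(q-q')$ is a Rademacher sum with variance $\eps^2\|q-q'\|^2$. By Khintchine's inequality its mean absolute value is at least half its standard deviation. The first term contributes at least $P\eps\|q-q'\|/4$.
\item The price $p_t$ and the event $\mathcal E_t$ are determined by $(\mathcal H_{t-1},\tX_t)$. Given these, $h$ has mean $\tX_t\bar\Delta_t$. By~\eqref{eq:posterior}, the second term contributes at least
\[
-P(B+1)\,\E\|\tX_t\bar\Delta_t\|\ge-4P(B+1)n\sqrt I\,\delta\eps .
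\]
\item We have $\|h\|\le\sqrt n\,\delta$ and $\E\|h\|\le\sqrt n\,\eps$. The third term contributes at least $-P\sqrt n\,\eta(\sqrt n\,\delta)\,\eps$.
\end{itemize}
For a small constant $\delta$, the sum is at least $P\eps\|q-q'\|/8$. The total regret is thus at least $cT\eps=c\delta\sqrt{kT\log d}$. Since $k\ge\min\{s_0,\sqrt{T/\log d}\}/(\nu+1)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{proof:upper}

\paragraph{Estimation error.}
We adapt the usual Lasso argument, as in~\cite{JN}. Fix $k\ge2$ and condition on $\widehat\mu^{k-1}$, so that the $\tau=\tau_{k-1}$ observations of episode $k-1$ are i.i.d. Put
\[
\beta=A\sqrt{\frac{\log d}\tau},\qquad
\xi=\frac1\tau\sum_t\tX_t^\sT\big(q(u_t-p_t)-y_t\big),\qquad
\widehat\Sigma=\frac1\tau\sum_t\tX_t^\sT\tX_t,\qquad\Sigma=\E\widehat\Sigma .
\]
Let $\Delta=\widehat\mu^k-\mu_0$, and let $\Delta_0$ be its restriction to the support of $\mu_0$.

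By Lemma~\ref{lem:market}, the posted prices are bounded. Hence the eigenvalues of $\nabla^2G(\tX_t\mu-p_t)$ are at least some $2c_0>0$ whenever $\|\mu\|_1\le W$. Comparing the objective at $\widehat\mu^k$ and at $\mu_0$ gives
\[
c_0\Delta^\sT\widehat\Sigma\Delta+\xi\cdot\Delta\le\beta\big(2\|\Delta_0\|_1-\|\Delta\|_1\big).
\]
Let $L=\|\xi\|_\infty+2Wc_0\|\widehat\Sigma-\Sigma\|_\infty$. Since $\|\Delta\|_1\le2W$, we obtain
\begin{equation}\label{eq:lasso}
c_0\Delta^\sT\Sigma\Delta\le2\beta\|\Delta_0\|_1+(L-\beta)_+\|\Delta\|_1 .
\end{equation}

The entries of $\xi$ and $\widehat\Sigma-\Sigma$ are averages of bounded, centered, independent variables. By Hoeffding's inequality, $\prob(L>s)\le Cd^2e^{-c\tau s^2}$. For $A$ large this gives $\E(L-\beta)_+^2\le C/(d\tau)$.

We use~\eqref{eq:lasso} in two ways. First, both $\ell_1$ norms are at most $2W$. Second, $\|\Delta_0\|_1\le\sqrt{s_0}\|\Delta\|$, $\|\Delta\|_1\le\sqrt{d+1}\|\Delta\|$ and $C_{\min}\|\Delta\|^2\le\Delta^\sT\Sigma\Delta$, so that $\Delta^\sT\Sigma\Delta\le C(s_0\beta^2+d(L-\beta)_+^2)$. For $t$ in episode $k$ and $\widehat u_t=\tX_t\widehat\mu^k$, we conclude that
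\begin{equation}\label{eq:error}
\E\|\widehat u_t-u_t\|^2=\E[\Delta^\sT\Sigma\Delta]\le C\min\Big\{\frac{s_0\log d}{\tau_{k-1}},\ \sqrt{\frac{\log d}{\tau_{k-1}}}\Big\}.
\end{equation}

\paragraph{From error to regret.}
Let $u,\widehat u\in[-W,W]^n$, $p=p^*(u)$ and $\widehat p=p^*(\widehat u)$. We have $R(p,\widehat u)\le R(\widehat p,\widehat u)$ and $\nabla_vR(p,v)=\nabla^2G(v-p)p$. The mean value theorem gives
\begin{equation}\label{eq:plugin}
V(u)-R(\widehat p,u)\le\|u-\widehat u\|\sup_{v\in[-W,W]^n}\big\|\nabla^2G(v-p)p-\nabla^2G(v-\widehat p)\widehat p\big\| .
\end{equation}
The supremum is bounded. Summing the square root of~\eqref{eq:error} over all periods proves (i).

If there is no tie, $p^*$ is uniformly continuous on $[-W,W]^n$. For every $\eta>0$, the right side of~\eqref{eq:plugin} is then at most $\eta\|u-\widehat u\|+C_\eta\|u-\widehat u\|^2$. The regret is at most $C\eta\sqrt{s_0T\log d}+C_\eta's_0\log d\cdot\log T$, which proves (ii).

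If $p^*$ and $\nabla^2G$ are locally Lipschitz, the right side of~\eqref{eq:plugin} is at most $C\|u-\widehat u\|^2$, and each episode costs $O(s_0\log d)$. It remains to check this in the two cases of (iii).

For $n=1$, $G''$ is a positive log-concave density, and so is locally Lipschitz. Condition~\eqref{eq:foc} says that $p=(G'/G'')(u-p)$, and $G'/G''$ is nondecreasing. Hence both $p^*(u)$ and $u-p^*(u)$ are nondecreasing, and $p^*$ is $1$-Lipschitz.

For Gumbel noise, $F(s)=\exp(-e^{-s})$, the function $G$ is smooth. Put $\zeta=\sum_ie^{w_i}$. Direct integration gives $q_i/a_{0i}=\varphi(\zeta)$ for every $i$, where $\varphi(\zeta)=(e^\zeta-1)/\zeta$ if $\iota=0$ and $\varphi(\zeta)=1+\zeta$ if $\iota=1$. The nonsingular linear system~\eqref{eq:foc} therefore forces $p_i=\varphi(\zeta)$ for all $i$. Thus $\log\zeta+\varphi(\zeta)=\log\sum_ie^{u_i}$. The left side has a positive derivative in $\zeta$, so $p^*$ is smooth. \qed

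\section{Conclusion}

For a single product, log-concavity makes the optimal price a stable function of the parameters, and logarithmic regret follows. With a consideration set it no longer does. Among the regular log-concave laws considered here, a logarithmic guarantee for every size of consideration set requires an exponential right tail, as in the logit model. The Laplace example shows that an exponential tail is not sufficient.

Our lower bound is a worst-case statement. Its constant depends on $n$, and it uses discrete features to reach a tie with positive probability. Under continuous feature laws, near-ties may be rare and the regret smaller. We leave open the least number of products for which Gaussian noise has a tie, and whether logistic noise has one at all.

\appendix
\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma~\ref{lem:market}}\label{app:market}

(i) The maximum defining $G$ is almost surely attained by a single option, so $\nabla G=q$. We have
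\[
q_i(w)=\E\int_{Z_0-w_i}^\infty f_i(s)\prod_{j\ne i}F_j(s+w_i-w_j)\,{\rm d}s .
\]
The densities are bounded and continuous, so we may differentiate under the integral. This gives the continuous derivatives $\partial_jq_i=-a_{ij}$ for $j\ne i$, and $\partial_iq_i=a_{0i}+\sum_{j\ne i}a_{ij}$. The Hessian formula follows, and $G$ is strictly convex.

Positivity of the densities gives $q(w)\in\mathcal Q$. Conversely, fix $q\in\mathcal Q$, and put $q_0=1-\sum_iq_i$ and $w_0=0$. Then
\[
G(w)-q\cdot w\ge\sum_{j=0}^mq_j\big(\max_{0\le l\le m}w_l-w_j\big)-\sum_{j=0}^m\E|Z_j|\ge\big(\min_jq_j\big)\|w\|_\infty-\sum_{j=0}^m\E|Z_j| .
\]
So this function has a unique minimizer, which is the unique solution of $q(w)=q$.

(ii) Raising all negative prices to zero strictly increases revenue. Customers who paid a negative price now pay at least zero, and the others keep their choice.

Extend $R(\cdot,u)$ to the compact set $[0,\infty]^m$, an infinite price meaning that the product is not offered. At each $(p,u)$ the payment is almost surely continuous, and it is at most $\max_i(u_i+Z_i-Z_0)_+$. Hence $R$ is jointly continuous. So maximizers exist, and the optimal pairs over $U$ form a compact set.

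No maximizer has an infinite coordinate. Otherwise we could offer that product at a positive price above all the finite ones. A positive fraction of customers would switch to it, and each would pay more. Finally, \eqref{eq:foc} is the stationarity condition $q=\nabla^2G\,p$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Let $\phi(z)=\prod_{i=1}^nf(z_i)$. Let $\pi_p(z)$ be the payment, averaged over $z_0$, of a customer with valuations $u^*+z$. Then $0\le\pi_p(z)\le C(1+\|z\|)$ uniformly in $p\in[0,\infty)^n$, and
\[
R(p,u^*+h)=\int\pi_p(z)\,\phi(z-h)\,{\rm d}z .
\]
The density $f$ is locally Lipschitz and unimodal, with exponentially decaying tails. Integration by parts gives $\int(1+|s|)|f'(s)|\,{\rm d}s<\infty$. So $\nabla\phi$ is finite in the norm $\|g\|_*=\int(1+\|z\|)\|g(z)\|\,{\rm d}z$.

For almost every $z$, $\phi(z-h)-\phi(z)=-\int_0^1h\cdot\nabla\phi(z-sh)\,{\rm d}s$. Both inequalities of the lemma follow, with
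\[
D(p)=-\int\pi_p\nabla\phi,\qquad B=C\|\nabla\phi\|_*,\qquad\eta(r)=C\sup_{\|h\|\le r}\|\nabla\phi(\cdot-h)-\nabla\phi\|_* .
\]
Translation is continuous in the norm $\|\cdot\|_*$, so $\eta(0+)=0$. \qed

\subsection{Proof of Lemma~\ref{lem:mgf}}\label{app:mgf}

Let $r=\|a\|$ and $\ell=\log(eb)$. If $r\ge\ell/2$, then $\E e^{a\cdot\xi}\le e^r\le e^{2r^2/\ell}$. Otherwise, since $\sum_ja_j^{2i}\le r^{2i}$ for $i\ge1$,
\[
\E e^{a\cdot\xi}=\frac1b\sum_j\cosh a_j\le1+\frac{\cosh r-1}b\le1+\frac{r^2e^r}{2b}\le1+\frac{r^2}2e^{1-\ell/2}\le1+\frac{r^2}\ell .
\]
The last step uses $ye^{1-y}\le1$ with $y=\ell/2$. \qed

\end{document}
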